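# Approximate geometric k-clustering by splitting at a gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek proved that, for fixed $k$ and $d$, a partition of $n$ points in $\mathbf R^d$ into $k$ clusters whose $k$-means cost is within a factor $1+\varepsilon$ of the minimum can be computed deterministically in time $O(n(\log n)^k\varepsilon^{-2k^2d})$. We give a short, self-contained proof, which yields the better bound $O(n(\log n)^{k-1}\varepsilon^{-(k-1)(k+2)d/2})$. The algorithm cuts the point set in two using a grid around its centroid, and then recurses on both parts. It needs no geometric data structure, approximate centroid set, coreset, or initial approximate solution. The same argument gives both of Matoušek's bounds for $k=2$.

## 1 Introduction

Let $X\subset\mathbf R^d$ be a set of $n\ge k$ points. A *$k$-clustering* of $X$ is a partition $\Pi=(S_1,\dots,S_k)$ of $X$ into $k$ nonempty sets. Writing $c(S)=\frac1{|S|}\sum_{x\in S}x$ for the centroid of $S$, we put

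$$\mathrm{cost}(S)=\sum_{x\in S}\|x-c(S)\|^2,\qquad \mathrm{cost}(\Pi)=\sum_{i=1}^k\mathrm{cost}(S_i),$$

where the norm is Euclidean. A $k$-clustering is *$(1+\varepsilon)$-approximately optimal* if its cost is at most $1+\varepsilon$ times the minimum. Throughout, $d$ and $k$ are constants, $0<\varepsilon\le\frac12$, and algorithms are deterministic and run on the Real RAM.

We prove the two main theorems of Matoušek [9], in the following slightly stronger forms.

**Theorem 1.1** *A $(1+\varepsilon)$-approximately optimal 2-clustering of an $n$-point set in $\mathbf R^d$ can be computed in time $O(n\log n\cdot\varepsilon^{-2d})$, and also in time*

$$O\big(n\log n+\log n\cdot\varepsilon^{-3d}\log\tfrac1\varepsilon\big).$$

*For $d=1$, time $O(n\log n)$ suffices, independently of $\varepsilon$.*

The first bound in [9, Theorem 1.1] is $O(n\log n\cdot\varepsilon^{-2d}\log\frac1\varepsilon+n\varepsilon^{-(4d-2)}\log\frac1\varepsilon)$. The second one is

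$$O\big(n\log n+\tfrac ns(\log n)^2\varepsilon^{-2d}\log\tfrac1\varepsilon+\tfrac ns\log n\cdot\varepsilon^{-(4d-2)}\log\tfrac1\varepsilon\big),$$

for an algorithm that has to compete only with 2-clusterings whose clusters both have at least $s$ points. Both statements follow from Theorem 1.1, because $n/s\ge1$, and $3d\le4d-2$ for $d\ge2$.

**Theorem 1.2** *For every fixed $k\ge2$, a $(1+\varepsilon)$-approximately optimal $k$-clustering of an $n$-point set in $\mathbf R^d$ can be computed in time*

$$O\big(n(\log n)^{k-1}\varepsilon^{-(k-1)(k+2)d/2}\big).$$

This implies the bound $O(n(\log n)^k\varepsilon^{-2k^2d})$ of [9, Theorem 1.2].

**Basic facts about the cost.** Expanding the squares gives the classical identity

$$\sum_{x\in S}\|x-p\|^2=\mathrm{cost}(S)+|S|\cdot\|c(S)-p\|^2\qquad(p\in\mathbf R^d).\tag{1}$$

So the centroid is the best center for a cluster, and subdividing a cluster never increases the cost. It is therefore enough for our algorithms to find a partition into *at most* $k$ nonempty parts. Missing clusters are supplied at the end by splitting off single points.

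Let $\mathrm{opt}_k(X)$ be the least cost of a partition of $X$ into at most $k$ nonempty parts, with $\mathrm{opt}_k(\emptyset)=0$. For $|X|\ge k$, this is the cost of an optimal $k$-clustering. For every $C\subset\mathbf R^d$ with $1\le|C|\le k$, we have

$$\mathrm{opt}_k(X)\le\sum_{x\in X}\mathrm{dist}(x,C)^2.\tag{2}$$

To see this, group the points of $X$ by their nearest point in $C$ and apply (1) to each group. If $C$ consists of the centroids of an optimal $k$-clustering, then (2) is an equality, since no point is farther from $C$ than from the centroid of its own cluster.

**Previous work.** Inaba, Katoh, and Imai [6] solved the problem exactly in time $O(n^{kd+1})$. Matoušek's proof [9] first reduces to inputs on a grid of polynomial size. It then builds an *approximate centroid set*, which contains a good center for every subset of $X$. Tuples from this set are enumerated recursively using well-separated pairs, counted by a charging argument, and evaluated by approximate range searching. The appendix of [9] records a short argument of Varadarajan for $k=2$, with running time $O(n\log n\cdot\varepsilon^{-(d-1)})$. This is better than our first bound in Theorem 1.1, but the argument covers neither the second bound nor $k\ge3$.

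Later algorithms in fixed dimension compress the input. Har-Peled and Mazumdar [5] compute a constant-factor approximation by a randomized method, use it to build a small weighted *coreset*, and search an approximate centroid set of the coreset, constructed as in [9]. Their expected running time is linear for fixed $k$, $d$, and $\varepsilon$. Har-Peled and Kushal [4] obtained coresets of size independent of $n$. Effros and Schulman [3] introduced *data nets* and obtained the deterministic bound $\mathrm{poly}(k)(d/\varepsilon)^{O(d)}n\log\log n+(d/\varepsilon)^{O(kd)}$. The algorithms of [3] and [5] depend on $n$ more favorably than ours does; our contribution is the simplicity of the proof.

The sampling algorithms of Kumar, Sabharwal, and Sen [8] and of Jaiswal, Kumar, and Sen [7] are simple and work in any dimension. They are randomized and exponential in $1/\varepsilon$, so they do not give Matoušek's theorems. The recent near-linear scheme of Cohen-Addad, Karthik, Saulpic, and Schwiegelshohn [1], which allows $k$ to vary, is also exponential in $1/\varepsilon$.

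**Remarks on the method.** We do not look for good centers at all. We only look for a cut of $X$ into two parts that can be clustered independently with little loss. The centroid of $X$ is a weighted average of the optimal centroids, so if these reach out to distance $D$ from it, they fall into two groups at least $D/k$ apart. To decide which group should serve a point, it suffices to know the centroids up to an error of order $\varepsilon D$. Only $O(\log n)$ orders of magnitude are possible for $D$, so all the guesses can be tried.

Several ingredients have earlier sources. Lemma 2.2 extends [9, Lemma 5.1] from two centers to two groups of centers. The idea of separating distant groups first and resolving each one recursively is from [9, Section 6]. Grids at $O(\log n)$ geometrically growing scales, and the rounding of points to them, are used in [5] around the centers of an approximate solution. Ding and Xu [2] also combine grid search with the fact that a centroid lies in the convex hull of the centroids of the parts, in order to locate the former from the latter.

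The simplification here comes from letting each recursive call lay its grids around the centroid of *its own* point set. No candidate centers are prepared in advance or passed between calls.

## 2 Preliminaries

In this section, $X$ has $n\ge k\ge2$ points and is translated so that $c(X)=0$. We fix an accuracy parameter $\delta\in(0,\frac14)$.

**Grids and splitters.** Write $Q_r=[-r,r]^d$, and let $R>0$ be the smallest number with $X\subseteq Q_R$. The *scales* are those of the numbers $R,R/2,R/4,\dots$ that are at least $R/\sqrt{dn}$. There are $O(\log n)$ of them.

For a scale $r$, divide $Q_r$ into $\lceil4kd/\delta\rceil^d$ congruent cubes, and let $G_r$ be the set of their centers. Then $|G_r|=O(\delta^{-d})$, and

$$\mathrm{dist}(q,G_r)\le\frac{\delta r}{4k}\qquad\text{for all }q\in Q_r.\tag{3}$$

A *splitter* consists of an index $j\in\{1,\dots,k-1\}$ and points $p_1,\dots,p_k$, not necessarily distinct, from one and the same grid $G_r$. It sends a point $x\in\mathbf R^d$ *left* if

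$$\min_{i\le j}\|x-p_i\|\le\min_{i>j}\|x-p_i\|,$$

and *right* otherwise. There are $O(\delta^{-kd}\log n)$ splitters. We show that one of them cuts $X$ almost without loss.

**A gap between the optimal centroids.** Fix an optimal $k$-clustering $(S_1,\dots,S_k)$ of $X$, and put $c_i=c(S_i)$.

**Lemma 2.1** *There are a scale $r$, a numbering of the clusters, and an index $j\in\{1,\dots,k-1\}$ such that all the $c_i$ lie in $Q_r$, and the sets $A=\{c_1,\dots,c_j\}$ and $B=\{c_{j+1},\dots,c_k\}$ are at distance at least $r/(2k)$.*

**Proof.** Let $D\ge 0$ be the smallest number such that all the $c_i$ lie in $Q_D$. By convexity, $D\le R$. Choose $z\in X$ with $\|z\|\ge R$. Applying (1) with $p=0$ to each $S_i$, and then (2) with $C=\{0,z\}$, we get

$$\sum_{x\in X}\|x\|^2-\sum_{i=1}^k|S_i|\cdot\|c_i\|^2=\mathrm{opt}_k(X)\le\sum_{x\in X}\|x\|^2-R^2.$$

Hence $R^2\le\sum_i|S_i|\cdot\|c_i\|^2\le ndD^2$. Thus $R/\sqrt{dn}\le D\le R$, and there is a scale $r$ with $D\le r<2D$.

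Some coordinate of some $c_i$ equals $\pm D$. Number the clusters in nondecreasing order of this coordinate of their centroids. Since $\sum_i|S_i|c_i=0$, its smallest value is at most $0$ and its largest value is at least $0$, so these two values differ by at least $D$. Therefore two consecutive values, say those of $c_j$ and $c_{j+1}$, differ by at least $D/(k-1)\ge r/(2k)$. $\square$

**A good splitter.** Take $r,j,A,B$ from Lemma 2.1, and let $p_i$ be a point of $G_r$ nearest to $c_i$. We call $(j;p_1,\dots,p_k)$ the *good splitter*. For $x\in X$, put

$$a(x)=\mathrm{dist}(x,A),\qquad b(x)=\mathrm{dist}(x,B),\qquad M(x)=\max\{a(x),b(x)\}.$$

By the triangle inequality, $a(x)+b(x)\ge r/(2k)$. Together with (3), this gives, for all $x\in X$ and all $i$,

$$M(x)\ge\frac r{4k}\qquad\text{and}\qquad\|p_i-c_i\|\le\delta M(x).\tag{4}$$

The next lemma allows a point $x$ to be classified through a nearby point $\tilde x$. This freedom is needed only for the second bound in Theorem 1.1. Everywhere else we take $\tilde x=x$.

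**Lemma 2.2** *For each $x\in X$, let $\tilde x$ be a point with $\|\tilde x-x\|\le\delta M(x)$. Let $Y$ be the set of those $x\in X$ for which the good splitter sends $\tilde x$ left, and let $Z=X\setminus Y$. Then*

$$\mathrm{opt}_j(Y)+\mathrm{opt}_{k-j}(Z)\le(1-4\delta)^{-2}\,\mathrm{opt}_k(X).$$

**Proof.** By (4), the distances $\|\tilde x-p_i\|$ and $\|x-c_i\|$ differ by at most $2\delta M(x)$. So every $x\in Y$ satisfies $a(x)\le b(x)+4\delta M(x)$. If $a(x)>b(x)$, then $M(x)=a(x)$, and this reads $(1-4\delta)a(x)\le b(x)$. Thus, whichever of $a(x)$ and $b(x)$ is larger,

$$(1-4\delta)\,a(x)\le\min\{a(x),b(x)\}=\mathrm{dist}(x,A\cup B)\qquad(x\in Y).$$

In the same way, $(1-4\delta)\,b(x)\le\mathrm{dist}(x,A\cup B)$ for $x\in Z$. Applying (2) to $Y$ and to $Z$, we obtain

$$\mathrm{opt}_j(Y)+\mathrm{opt}_{k-j}(Z)\le\sum_{x\in Y}a(x)^2+\sum_{x\in Z}b(x)^2\le(1-4\delta)^{-2}\sum_{x\in X}\mathrm{dist}(x,A\cup B)^2.$$

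The last sum equals $\mathrm{opt}_k(X)$, by the equality case of (2). $\square$

When the original problem asks for $k$ clusters, we set $\delta=\varepsilon/(16k)$. Bernoulli's inequality gives $(1-4\delta)^{2(k-1)}\ge1-8k\delta=1-\frac\varepsilon2$, and so

$$(1-4\delta)^{-2(k-1)}\le1+\varepsilon.\tag{5}$$

## 3 Approximate 2-clustering

This section proves Theorem 1.1. It is not needed for Theorem 1.2.

Let $k=2$. For each of the $O(\varepsilon^{-2d}\log n)$ splitters, we compute the induced partition of $X$ and its cost in $O(n)$ time, discarding a part if it is empty. By Lemma 2.2 and (5), the cheapest of these partitions costs at most $(1+\varepsilon)\,\mathrm{opt}_2(X)$. This proves the first bound.

**Handling the points in buckets.** For $x\in X$, let $r_x$ be the smallest scale with $x\in Q_{r_x}$, and let $\tilde x$ be a point of $G_{r_x}$ nearest to $x$. We run the same algorithm, but each splitter now classifies $x$ according to $\tilde x$.

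To check the hypothesis of Lemma 2.2, let $r$ be the scale from Lemma 2.1. We claim that $r_x\le8M(x)$. If $r_x\le r$, this follows from (4). Otherwise $r_x/2$ is also a scale, so $x\notin Q_{r_x/2}$ and $r_x<2\|x\|$. Moreover $\|x\|\le M(x)$, because the origin lies on the segment $c_1c_2$. This proves the claim. Now (3) gives $\|\tilde x-x\|\le\delta r_x/8\le\delta M(x)$, so the approximation guarantee is unchanged.

The points $x$ with a common $\tilde x$ form a *bucket*. There are $O(\varepsilon^{-d}\log n)$ buckets. We find $r_x$ by scanning the scales, find $\tilde x$ by binary search in each coordinate, and form the buckets by sorting the points $\tilde x$ lexicographically. By (1),

$$\mathrm{cost}(S)=\sum_{x\in S}\|x\|^2-\frac1{|S|}\Big\|\sum_{x\in S}x\Big\|^2.$$

So, as in [9], the cost of $S$ is determined by the three additive quantities $|S|$, $\sum_{x\in S}x$, and $\sum_{x\in S}\|x\|^2$. We store them for the original points of each bucket. The exact cost of the partition given by a splitter can then be found in constant time per bucket. The total time is

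$$O\big(n\log n+n\log\tfrac1\varepsilon+\varepsilon^{-3d}(\log n)^2\big).$$

The middle term is at most $n\log n$ if $\frac1\varepsilon\le n$, and at most $\frac1\varepsilon\log\frac1\varepsilon$ otherwise. The last term is $O(n\log n)$ if $\varepsilon^{-3d}\le\sqrt n$. Otherwise $\log n\le6d\log\frac1\varepsilon$, and that term is $O(\log n\cdot\varepsilon^{-3d}\log\frac1\varepsilon)$. This proves the second bound.

Finally, let $d=1$. Assigning each point to the nearer of the two optimal centroids shows that some optimal partition cuts the sorted list of points into a prefix and a suffix. After sorting, the costs of all such partitions are obtained in $O(n)$ time from prefix sums of the same three quantities. This completes the proof of Theorem 1.1. $\square$

## 4 Approximate k-clustering

**The algorithm.** The following procedure $\mathrm{Cluster}(X,k)$ returns a partition of $X$ into at most $k$ nonempty parts. The parameter $\delta$ is set once, from the original $k$, and is the same in all calls.

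1. If $|X|<k$, return the partition into single points (the empty partition if $X=\emptyset$). Otherwise, if $k=1$, return $X$ as one cluster.

2. Translate the current set $X$ so that $c(X)=0$, and form its splitters as in Section 2.

3. For each splitter $(j;p_1,\dots,p_k)$, let $Y$ and $Z$ be the sets of points of $X$ that it sends left and right. Combine the results of $\mathrm{Cluster}(Y,j)$ and $\mathrm{Cluster}(Z,k-j)$ into a partition of $X$. Return the cheapest partition obtained.

**Correctness.** We show by induction on $k$ that the returned partition costs at most $(1-4\delta)^{-2(k-1)}\mathrm{opt}_k(X)$. The answers in step 1 are optimal. In step 3, consider the good splitter. Both $j$ and $k-j$ lie between $1$ and $k-1$. By the induction hypothesis and Lemma 2.2, the partition built for this splitter costs at most

$$(1-4\delta)^{-2(k-2)}\big(\mathrm{opt}_j(Y)+\mathrm{opt}_{k-j}(Z)\big)\le(1-4\delta)^{-2(k-1)}\,\mathrm{opt}_k(X).$$

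This completes the induction. By (5), the initial call returns a partition of cost at most $(1+\varepsilon)\,\mathrm{opt}_k(X)$.

**Running time.** Let $T_k$ be the largest running time of a call with at most $n$ points and at most $k$ clusters. Such a call tries $O(\varepsilon^{-kd}\log n)$ splitters. For each of them it does $O(n)$ work and makes two calls with at most $k-1$ clusters. Hence

$$T_1=O(n),\qquad T_k=O(\varepsilon^{-kd}\log n)\cdot(n+T_{k-1}),$$

and so $T_k=O\big(n(\log n)^{k-1}\varepsilon^{-(2+3+\dots+k)d}\big)$. Since $2+3+\dots+k=(k-1)(k+2)/2$, Theorem 1.2 follows. $\square$
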